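# The Exact Cost of Passing the Error Floor in Decision-Dependent Contextual Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider contextual stochastic optimization when the decision shifts the distribution of the random parameter. Suppose the loss is $\gamma$-strongly convex in the decision and $L$-Lipschitz in the parameter, and the distribution is $\varepsilon$-sensitive. Under further smoothness and contraction conditions, Liu, Liu, Liu, Zhang and Qin proved that contextual gradient descent reaches an optimality gap of $2L^2\varepsilon^2/\gamma$. Neither more data nor more iterations reduce this bound. We remove the floor and both conditions, and we determine what doing so costs. Our algorithm selects its iterates from contextual gradients alone and reaches the gap $tL^2\varepsilon^2/\gamma$, plus a statistical error, for any $t>0$. For $t>1/2$, a dimension-free number of evaluations suffices. For $t<1/2$, the minimax number in dimension $d$ is $\Phi^{-1}(t)^{-d+o(d)}$, where $\Phi$ is an explicit algebraic function. The lower bound holds even if the true gradient of the objective is supplied. The upper bound rests on a geometric theorem about depth regions in hyperbolic space.

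**Key words:** contextual optimization, decision dependency, performative prediction, oracle complexity

## 1 Introduction

A firm that sets a price observes covariates before it acts, and its action then changes the demand it faces. Such problems are modeled by decision-dependent contextual stochastic optimization (CSO):
$$\min_{x\in\mathcal X}\ g(x)=\mathbb E_{y\sim P_{x,z}}[l(x,y)].\tag{1}$$
Here $x\in\mathcal X\subset\mathbb R^d$ is the decision, $z$ is the observed covariate, $l$ is the loss, and $P_{x,z}$ is the unknown conditional law of the random parameter $y$.

The weighted sample average approximation (wSAA) of Bertsimas and Kallus (2020) estimates $P_{x,z}$ by reweighting historical data. The weights depend on $x$, often discontinuously, so the estimated objective is hard to minimize. Liu, Liu, Liu, Zhang and Qin (henceforth Liu et al.) proposed the *contextual gradient*, which averages loss gradients and never differentiates the weights. Their contextual gradient descent (CGD) algorithm uses it as a search direction.

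Their main result, consisting of Theorems 2 and 3 and the discussion that combines them, concerns smooth, strongly convex losses. It needs a *contraction condition*: $\gamma$ must exceed $\varepsilon$ times a Lipschitz constant of $\nabla_xl$. As the sample size and the number of iterations grow and the step size shrinks, CGD comes within distance $2L\varepsilon/\gamma$ of an optimum, and the bound on its optimality gap tends to
$$2L^2\varepsilon^2/\gamma.\tag{2}$$
Liu et al. attribute this floor to the omitted derivative of the weights.

This paper asks how far below (2) one can go with a given number of contextual gradients. We find that every positive gap is attainable, and that the omitted derivative would not improve the worst-case exponent of the cost.

### 1.1 Contributions

The answer is described by one curve. For $\lambda\in[1,3/2)$, put
$$Q=1-2(\lambda-1)^2,\qquad \tau=(3-2\lambda)\sqrt{\frac{\lambda}{2-\lambda}},\qquad \Phi(\tau)=\frac{\lambda^2(3-2\lambda)}{2Q}.\tag{3}$$
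This defines an increasing bijection $\Phi:(0,1]\to(0,1/2]$ with $\tau/2\le\Phi(\tau)\le\frac{3\sqrt3}{4}\tau$ (Lemma EC.1).

**First, we remove the floor.** The contextual gradient elimination (CGE) algorithm attains the gap $\Phi(\tau)L^2\varepsilon^2/\gamma$ for any chosen $\tau\in(0,1]$, up to an arbitrary tolerance and a finite-sample error (Theorem 2). It uses $\tau^{-d}e^{o(d)}$ evaluations of the weights. It needs no smoothness and no contraction condition.

**Second, we prove that the whole curve is optimal.** No randomized method that evaluates the objective and its contextual gradient has a better exponent at any $\tau$, even if it also receives $\nabla g$ (Theorems 3 and 4).

**Third, we find the sharp constants in the result of Liu et al.** For CGD itself, the constant $2$ in (2) can be replaced by $1/2$ (Proposition 2). Any smaller constant requires exponentially many evaluations, even under their hypotheses and even if each evaluation reveals the entire distribution (Proposition 3). Their distance bound cannot be improved with any finite budget (Proposition 4), which is why we measure progress by the gap.

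These results count evaluations. The computation that CGE performs between evaluations is finite, but we do not claim that it is efficient, and we report no experiments.

### 1.2 An Example of the Floor

Let $l(x,y)=\frac\gamma2\|x\|^2+Ly$, where $y$ equals $\varepsilon x_1$ plus centered noise. The population contextual gradient is $\gamma x$, so CGD converges to $0$. On a large enough ball, the optimum has $x_1=-L\varepsilon/\gamma$ and is better by $L^2\varepsilon^2/(2\gamma)$. A method that passes the floor must therefore visit points where the contextual gradient is not small.

### Organizations

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 develops CGE, Section 5 gives the upper and lower bounds, and Section 6 concludes. Proofs appear in the E-Companion.

### Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $W_1$ for the Wasserstein-1 distance. Throughout, $d\ge2$, $\kappa=L\varepsilon>0$ and $g^*=\min_{\mathcal X}g$. The sample size is $N$ and the number of evaluations is $n$.

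## 2 Literature Review

In decision-dependent CSO, Bertsimas and Kallus (2020) prove that wSAA is asymptotically optimal and handle general weights by discretizing the decision. Sun and Yu (2026) give exact mixed-integer formulations and consistency results for a residual-based model. Liu et al. avoid global search and incur the floor (2).

With the covariate fixed, (1) is the performative prediction problem of Perdomo et al. (2020), who proved that stable points lie within $2L\varepsilon/\gamma$ of the optimum. Mendler-Dünner et al. (2020) and Drusvyatskiy and Xiao (2023) analyze stochastic methods under contraction. Beyond contraction, Anagnostides et al. (2026) show that finding a stable point is PPAD-hard. Farina and Perdomo (2026a,b) obtain stable mixtures by no-regret and cutting-plane methods, the latter with a nearly optimal number of deployments. These works target stability, which by Section 1.2 does not pass the floor.

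For the objective $g$ itself, Miller et al. (2021) give conditions for convexity, and Du et al. (2026) seek stationary points. The closest work is that of Jagadeesan et al. (2022). They introduced the lower confidence bound and the elimination principle that we use, in a model that reveals the induced distribution. Their covering bound, applied to the ball of radius $2\kappa/\gamma$ around a stable point, already gives the gap $t\kappa^2/\gamma$ from $(C/t)^d$ distributions. Such a bound leaves a factor exponential in $d$ undetermined, and it does not locate the onset of exponential cost. To our knowledge, neither the exact exponent nor the threshold was known.

Several of our tools are borrowed. The oracle model and the device of hiding a well go back to Nemirovski and Yudin (1983), and our hard loss is a McShane (1934) extension. Centerpoints serve as query points in Basu and Oertel (2017), and centerpoints of lifted point sets appear in Miller et al. (1997). The proof of Theorem 1 uses the conformal barycenter of Douady and Earle (1986) and the trace-one operator of Besson et al. (1995). Its perturbation step is modeled on the stochastic localization of Eldan (2013).

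## 3 Preliminary

### 3.1 Problem Setting and Assumptions

Fix $z$ and write $P_x=P_{x,z}$. The set $\mathcal X$ is compact and convex with diameter $D$. All conditional laws are supported in a bounded Euclidean set $\Omega$. The following assumptions are in force throughout.

ASSUMPTION 1 **(Sensitivity).** *$W_1(P_x,P_u)\le\varepsilon\|x-u\|$ for all $x,u\in\mathcal X$.*

ASSUMPTION 2 **(Loss).** *The loss is $L$-Lipschitz in $y$. It has a measurable subgradient selection with $\|\nabla_xl\|\le M$ and*
$$l(x,y)\ge l(u,y)+\langle\nabla_xl(u,y),x-u\rangle+\tfrac\gamma2\|x-u\|^2\qquad(x,u\in\mathcal X,\ y\in\Omega).$$

Both are among the hypotheses behind (2). Define
$$F(x,u)=\mathbb E_{P_u}[l(x,y)],\qquad G(u)=\mathbb E_{P_u}[\nabla_xl(u,y)].$$
By Kantorovich–Rubinstein duality, $F$ is $\kappa$-Lipschitz in $u$. It is $M$-Lipschitz in $x$, so $g(x)=F(x,x)$ is $(M+\kappa)$-Lipschitz. Strong convexity also gives $D\le2M/\gamma$.

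### 3.2 Weighted Sample Average Approximation

Given data $(x^i,z^i,y^i)_{i\le N}$ and nonnegative weights $w^i(u,z)$ that sum to one, let
$$\hat F(x,u)=\sum_iw^i(u,z)\,l(x,y^i),\qquad \hat g(u)=\hat F(u,u),\qquad \hat G(u)=\sum_iw^i(u,z)\nabla_xl(u,y^i).$$
The vector $\hat G(u)$ is the contextual gradient. One *evaluation* at $u$ computes the weights once and returns $(\hat g(u),\hat G(u))$. Our bounds depend on the data only through
$$\zeta=\sup_{x,u\in\mathcal X}|\hat F(x,u)-F(x,u)|,$$
so they apply to kernel, nearest-neighbor, tree and forest weights. An *exact evaluation* returns $(g(u),G(u))$, and the same bounds then hold with $\zeta=0$. The following standard estimate illustrates the size of $\zeta$.

LEMMA 1 **(Accuracy of the Weights).** *Let $\bar d=d+\dim z$. Suppose the data are i.i.d., $y^i$ has conditional law $P_{x^i,z^i}$, and $(x',z')\mapsto P_{x',z'}$ is Lipschitz in $W_1$. Suppose every ball of radius $h\le1$ centered in $\mathcal X\times\{z\}$ has design probability at least $c_0h^{\bar d}$, where $c_0>0$. Use uniform-kernel weights with bandwidth $h=(\log N/N)^{1/(\bar d+2)}$. Then, for all large $N$, $\zeta=O(h)$ with probability at least $1-2/N$.*

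## 4 Contextual Minorant and Its Application in an Elimination Algorithm

### 4.1 Contextual Minorant

An evaluation at $u$ bounds the objective from below on all of $\mathcal X$. Define
$$\Psi_u(x)=\langle\hat G(u),x-u\rangle+\tfrac\gamma2\|x-u\|^2-\kappa\|x-u\|.$$

LEMMA 2 **(Contextual Minorant).** *$g(x)\ge\hat g(u)+\Psi_u(x)-\zeta$ for all $x,u\in\mathcal X$.*

A candidate $x$ with $\Psi_u(x)\ge-t\kappa^2/\gamma$ can be discarded, since $u$ is nearly as good. We want a point $u$ that discards many candidates whatever $\hat G(u)$ turns out to be.

If $u$ is the mean of a distribution on the candidates, the unknown linear term of $\Psi_u$ averages to zero. The other two terms are favorable when the distances to $u$ are uneven. We therefore look for two tight clusters that are far apart, and place $u$ near one of them.

### 4.2 Deep Profiles

The *profile* of a probability measure on $\mathbb R^d$ is the pair $(m,b)$, where $m=\mathbb EX$ and $b=(\mathbb E\|X-m\|^2)^{1/2}$.

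DEFINITION 1 (DEPTH AND SEPARATION). Let $S\subset\mathbb R^d$ be finite and nonempty. A pair $(m,b)$ is *$\Lambda$-deep* in $S$ if, for every $A\subset S$ with $|A|<|S|/\Lambda$, it is the profile of a probability measure on $S\setminus A$. Two profiles with $b_1\le b_2$ are *$\tau$-separated* if
$$\|m_1-m_2\|^2+(b_1-b_2)^2\ge4(\tau^{-2}-1)\,b_1^2.\tag{4}$$

THEOREM 1 **(Two Deep Profiles).** *Let $\tau\in(0,1]$, $j=\sqrt{d+1}$, and $\Lambda=\min\{\Lambda_1,\Lambda_2\}$, where*
$$\Lambda_1=2(d+2)(7/\tau)^d,\qquad \Lambda_2=e^5(2d+4)^{2j+2}\,\tau^{-(d+10j+10)}.$$
*Every finite nonempty $S\subset\mathbb R^d$ has two $\Lambda$-deep profiles that are $\tau$-separated.*

The bound $\Lambda_1$ follows from a covering argument. The bound $\Lambda_2$ removes the factor $7^d$, which is what makes an exact exponent possible. Its proof views profiles as points of hyperbolic space and tilts two measures in opposite directions. This drives their profiles apart at a rate we can compare with the rate at which the measures concentrate.

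PROPOSITION 1 **(Progress per Evaluation).** *Let $S\subset\mathcal X$, take the profiles of Theorem 1 with $b_1\le b_2$, and set*
$$u=(1-\theta)m_1+\theta m_2,\qquad\theta=\tfrac12\big(1-(2Q)^{-1/2}\big),\tag{5}$$
*with $Q$ as in (3). Then $u\in\mathcal X$. For every value of $\hat G(u)$, at least $|S|/\Lambda$ points $x\in S$ satisfy $\Psi_u(x)\ge-\Phi(\tau)\kappa^2/\gamma$.*

### 4.3 Contextual Gradient Elimination Algorithm

**Algorithm 1** Contextual Gradient Elimination (CGE)

**Input:** $\tau\in(0,1]$, tolerance $\eta>0$, constants $\gamma,\kappa,M$, covariate $z$, and the data.

1. Let $S$ be a maximal subset of $\mathcal X$ with pairwise distances at least $\eta/(M+\kappa)$.
2. While $S\ne\emptyset$:
   - choose two profiles as in Theorem 1 and evaluate at the point $u$ in (5);
   - delete every $x\in S$ with $\Psi_u(x)\ge-\Phi(\tau)\kappa^2/\gamma$.

**Output:** the evaluated point $\hat x$ with the smallest value of $\hat g$.

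Choosing the profiles is a finite semialgebraic feasibility problem. It depends only on $S$ and $\tau$ and requires no evaluations.

## 5 Convergence Analysis

### 5.1 Upper Bounds

We begin with CGD as a baseline. The next bound combines Lemma 2 with the regret inequality of Zinkevich (2003), in the spirit of Farina and Perdomo (2026a).

PROPOSITION 2 **(CGD without Contraction).** *Evaluate $n$ iterates of $x^{r+1}=\Pi_{\mathcal X}\big(x^r-\frac{D}{M\sqrt n}\hat G(x^r)\big)$, where $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. Let $\hat x$ be the iterate with the smallest $\hat g$, let $\bar x$ be their average, and put $e_n=2\zeta+MD/\sqrt n$. For every minimizer $x^*$,*
$$g(\hat x)-g^*\le\frac{\kappa^2}{2\gamma}+e_n,\qquad\|\bar x-x^*\|\le\frac{2\kappa}\gamma+\sqrt{\frac{2e_n}\gamma}.$$

CGE replaces the constant $1/2$ by an arbitrarily small one.

THEOREM 2 **(Error Bound of CGE).** *For every $\tau\in(0,1]$ and $\eta>0$, Algorithm 1 returns a point with*
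$$g(\hat x)-g^*\le\Phi(\tau)\frac{L^2\varepsilon^2}{\gamma}+\eta+2\zeta$$
*after at most $1+\Lambda d\log\big(1+2D(M+\kappa)/\eta\big)$ evaluations. Here $\log\Lambda\le d\log(1/\tau)+C\sqrt d\log(d/\tau)$ for a universal constant $C$.*

In the setting of Lemma 1, taking $\tau$ and $\eta$ of order $h$ gives a gap of $O\big((\log N/N)^{1/(\bar d+2)}\big)$. Thus CGE is consistent for the optimal value of (1), whatever the ratio $\varepsilon/\gamma$.

### 5.2 Lower Bounds

A *first-order method* knows $\mathcal X$ and the constants, and it accesses the loss and the distributions only through exact evaluations. It may be adaptive and randomized, and it may output any point of $\mathcal X$. The results of this section hold for all $\gamma,L,\varepsilon>0$.

THEOREM 3 **(Matching Lower Bound).** *Let $\tau\in(0,1)$ and $0<t<\Phi(\tau)$. For every first-order method with $n$ evaluations, there is an instance with $M\le3\kappa$ and Lipschitz $\nabla_xl$ on which*
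$$\mathbb P\big(g(\hat x)-g^*\le t\kappa^2/\gamma\big)\le(n+1)\,\tau^{d-1}.$$
*This remains true if an evaluation at $u$ also reveals the germ of $g$ at $u$, and hence every derivative of $g$ that exists there.*

We do not claim that these instances satisfy the contraction condition. The next two results cover that case, and they allow more information. A *full-feedback method* knows the loss and receives the entire law $P_u$ at each evaluation. The instances in both results have densities and smooth losses, and they satisfy the contraction condition whenever $\varepsilon<1$.

PROPOSITION 3 **(Lower Bound under Full Feedback).** *Let $0<t<1/2$ and $l(x,y)=\frac\gamma2\|x\|^2+Ly$. For every full-feedback method with $n$ evaluations, there is an instance with $M=\kappa$ on which*
$$\mathbb P\big(g(\hat x)-g^*<t\kappa^2/\gamma\big)\le(n+1)\min\{(2t)^{d-1},(4t)^d\}.$$

Hence no method with $e^{o(d)}$ evaluations improves the constant $1/2$ in Proposition 2. With $\tau^{-d}$ evaluations and $d\to\infty$, full feedback and contraction together can lower the constant $\Phi(\tau)$ at most to $\tau/2$. This is a factor of at most $3\sqrt3/2$.

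PROPOSITION 4 **(The Distance Bound Is Sharp).** *Let $\rho<2$. For every $n$ and every full-feedback method with $n$ evaluations, there is an instance on which the expected distance from $\hat x$ to the set of minimizers is at least $\rho\kappa/\gamma$.*

### 5.3 Exact Complexity

Fix $K\ge3$. Let $n_d(t)$ be the least budget with which some first-order method attains $g(\hat x)-g^*\le t\kappa^2/\gamma$, with probability at least $1/2$, on every $d$-dimensional instance with $M\le K\kappa$.

THEOREM 4 **(Cost of Passing the Floor).** *If $t>1/2$, then $n_d(t)\le\lceil4K^4/(t-1/2)^2\rceil$ for every $d$. If $t\in(0,1/2)$ is fixed, then*
$$\log n_d(t)=d\log\frac1{\Phi^{-1}(t)}+O(\sqrt d\log d).$$
*Moreover, for all $d\ge2$ and $t\in(0,1/2)$, and a universal constant $C$,*
$$\tfrac12(4t)^{-d}-1\le n_d(t)\le Cd^2(10/t)^d\log(K/t).$$

Table 1 lists some points of the curve (3).

**Table 1** Gap constant and exponential base of the cost.

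| $t$ | 0.494 | 0.470 | 0.412 | 0.288 | 0.177 | $t\to0$ |
|---|---|---|---|---|---|---|
| $\lim_dn_d(t)^{1/d}$ | 1.13 | 1.36 | 1.83 | 3.27 | 6.16 | $\sim3\sqrt3/(4t)$ |

## 6 Conclusion and Future Directions

Strong convexity compensates for decision dependence at dimension-free cost down to the gap $L^2\varepsilon^2/(2\gamma)$. Contextual gradients still suffice below that level, and $\Phi$ gives the exact exponent of their cost.

Three questions remain open. Our bounds for full feedback, and for the contractive subclass, differ by a constant factor in the gap, so their exact curves are unknown. We do not know whether the running time of CGE can be brought close to its evaluation count. Finally, we have not determined the best joint dependence on $n$ and $N$.

## References

Anagnostides, I., R. Chauhan, I. Panageas, T. Sandholm, J. Yan. 2026. On the computational complexity of performative prediction. arXiv:2601.20180.

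Basu, A., T. Oertel. 2017. Centerpoints: A link between optimization and convex geometry. *SIAM Journal on Optimization*, 27 (2), 866-889.

Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Science*, 66 (3), 1025-1044.

Besson, G., G. Courtois, S. Gallot. 1995. Entropies et rigidités des espaces localement symétriques de courbure strictement négative. *Geometric and Functional Analysis*, 5, 731-799.

Douady, A., C. J. Earle. 1986. Conformally natural extension of homeomorphisms of the circle. *Acta Mathematica*, 157, 23-48.

Drusvyatskiy, D., L. Xiao. 2023. Stochastic optimization with decision-dependent distributions. *Mathematics of Operations Research*, 48 (2), 954-998.

Du, S., M. Xie, R. Dong. 2026. Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492.

Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 532-569.

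Farina, G., J. C. Perdomo. 2026a. The stability of online algorithms in performative prediction. arXiv:2602.24207.

Farina, G., J. C. Perdomo. 2026b. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

Jagadeesan, M., T. Zrnic, C. Mendler-Dünner. 2022. Regret minimization with performative feedback. *International Conference on Machine Learning*.

Liu, W., X. Liu, M. Liu, Z.-H. Zhang, H. Qin. Tackling decision dependency in contextual stochastic optimization. Manuscript.

McShane, E. J. 1934. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 837-842.

Mendler-Dünner, C., J. C. Perdomo, T. Zrnic, M. Hardt. 2020. Stochastic optimization for performative prediction. *Advances in Neural Information Processing Systems*, 33.

Miller, G. L., S.-H. Teng, W. Thurston, S. A. Vavasis. 1997. Separators for sphere-packings and nearest neighbor graphs. *Journal of the ACM*, 44 (1), 1-29.

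Miller, J., J. C. Perdomo, T. Zrnic. 2021. Outside the echo chamber: Optimizing the performative risk. *International Conference on Machine Learning*.

Nemirovski, A. S., D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Perdomo, J. C., T. Zrnic, C. Mendler-Dünner, M. Hardt. 2020. Performative prediction. *International Conference on Machine Learning*.

Sun, H., X. Yu. 2026. Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*.

# E-Companion

## EC.1 Properties of the Curve

For $\lambda\in[1,3/2)$ we have $Q\in(1/2,1]$. Define nonnegative numbers $s,k,\beta$ by
$$s^2=\frac{\lambda^2(2-\lambda)}Q,\qquad k^2=2\lambda^2(\lambda-1),\qquad\beta^2=\frac{\lambda^3(3-2\lambda)^2}Q.$$
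Direct expansion gives
$$\beta=s\tau,\quad k^2+\beta^2=s^2,\quad\lambda^2-k^2=\lambda^2(3-2\lambda),\quad\lambda^2-s^2=\frac{\lambda^2(\lambda-1)(3-2\lambda)}Q.\tag{EC.1}$$
In particular, $k<s\le\lambda<3/2$.

LEMMA EC.1. *(a) $\Phi$ is an increasing bijection from $(0,1]$ to $(0,1/2]$, with $\Phi'>0$ on $(0,1)$. As $\tau$ decreases from $1$ to $0$, $\Phi(\tau)/\tau$ increases from $1/2$ to $3\sqrt3/4$.*

*(b) Let $\bar r_1=\sqrt{\beta^2+4\theta^2k^2}$ and $\bar r_2=\sqrt{\beta^2+4(1-\theta)^2k^2}$. Then*
$$(1-\theta)\bar r_1+\theta\bar r_2=(1-\theta)\bar r_1^2+\theta\bar r_2^2=2\Phi(\tau).$$

*(c) For every $R>k$,*
$$T(R):=\frac{R^2-s^2}2+\frac{\beta^2R(2-R)}{2(R^2-k^2)}\ge\Phi(\tau).$$

*Proof.* (a) We have
$$\frac{d\log\tau^2}{d\lambda}=\frac1\lambda+\frac1{2-\lambda}-\frac4{3-2\lambda}<0,\qquad\frac{d\log\Phi}{d\lambda}=(\lambda-1)\Big(\frac4Q-\frac6{\lambda(3-2\lambda)}\Big).$$
The second derivative displayed is negative for $\lambda>1$, because $Q-\lambda(3-2\lambda)=\lambda-1$. Also $\Phi/\tau=\sqrt{\lambda^3(2-\lambda)}/(2Q)$ has an increasing numerator and a decreasing denominator. The endpoint values follow from (3).

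(b) Let $\chi=1-2\theta$, so that $\chi^2k^2=\lambda^2(\lambda-1)/Q$. By (EC.1), $\lambda^2-s^2=\chi^2k^2(1-k^2/\lambda^2)$. Therefore
$$\bar r_{1,2}^2=s^2+\chi^2k^2\mp2\chi k^2=(\lambda\mp\chi k^2/\lambda)^2.$$
The weights are $(1\pm\chi)/2$, so the two averages are $\lambda-\chi^2k^2/\lambda$ and $s^2-\chi^2k^2$. Both equal $\lambda^2(3-2\lambda)/Q$.

(c) Since $k<2$ and
$$\frac{R(2-R)}{R^2-k^2}=\frac{1-k/2}{R-k}+\frac{1+k/2}{R+k}-1,$$
the function $T$ is convex on $(k,\infty)$. By (EC.1),
$$T'(\lambda)=\lambda-\frac{\beta^2\lambda^2Q}{(\lambda^2-k^2)^2}=0,\qquad T(\lambda)=\frac{\lambda^2(3-2\lambda)}{2Q}\big[(\lambda-1)+(2-\lambda)\big]=\Phi(\tau).\qquad\square$$

## EC.2 Proofs

### EC.2.1 Proof of Lemma 1

An $h/2$-net of $\mathcal X$ has polynomially many points in $N$, and $Nh^{\bar d}=h^{-2}\log N$. Apply the multiplicative Chernoff bound to the balls of radius $h/2$ around the net points, with covariate $z$. With probability at least $1-1/N$, each contains at least $N_0=c_02^{-\bar d-1}h^{-2}\log N$ design points. Every kernel window contains one of these balls.

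Condition on such a design. Balls in $\mathbb R^{\bar d}$ have VC dimension $\bar d+1$, so the windows select at most $(N+1)^{\bar d+1}$ subsets of the sample. For fixed $x$, the variables $l(x,y^i)$ are independent with range at most $L\operatorname{diam}\Omega$. Apply Hoeffding's inequality to each subset and each net point $x$. With probability at least $1-1/N$, all the averages are within $O(\sqrt{\log N/N_0})=O(h)$ of their conditional means.

The Lipschitz property of the conditional law puts these means within $O(h)$ of $F(x,u)$. Passing from net points to all $x$ adds at most $Mh$. $\square$

### EC.2.2 Proof of Lemma 2

We have
$$g(x)\ge F(x,u)-\kappa\|x-u\|\ge\hat F(x,u)-\zeta-\kappa\|x-u\|.$$
Averaging Assumption 2 with the weights $w^i(u,z)$ gives $\hat F(x,u)\ge\hat g(u)+\langle\hat G(u),x-u\rangle+\frac\gamma2\|x-u\|^2$. $\square$

### EC.2.3 Proof of Theorem 1

We use Helly's theorem: a finite family of convex sets in $\mathbb R^{d+1}$ has a common point if every $d+2$ or fewer of them do.

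We treat $\Lambda=\Lambda_1$ and $\Lambda=\Lambda_2$ separately. If $|S|\le\Lambda$, only $A=\emptyset$ is allowed in Definition 1, and both profiles may be taken to be $(x,0)$ for one $x\in S$. So assume $|S|>\Lambda$, and let $\nu$ be the uniform measure on $S$.

**The bound $\Lambda_1$.** Put $q=\frac12(\tau/7)^d=(d+2)/\Lambda_1$, and let $S'\subset S$ satisfy $\nu(S')\ge q$. Consider the sets $\operatorname{conv}\{(x,\|x\|^2):x\in S'\setminus A\}$ for $\nu(A)<1/\Lambda_1$. Any $d+2$ of them intersect. Their common point $(m,\|m\|^2+b^2)$ gives a $\Lambda_1$-deep profile of a measure on $S'$.

Let $B(c,r)$ be a smallest closed ball of mass at least $q$. Then $r>0$, and every open ball of radius $r$ has mass less than $q$. By volume comparison, the ball $B(c,(1+2/\tau)r)$ is covered by at most $(3+4/\tau)^d\le(7/\tau)^d$ such open balls. Its complement therefore has mass at least $1/2$.

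Take one deep profile from $B(c,r)$ and one from that complement. Note that $\mathbb E\|X-c\|^2=\|m-c\|^2+b^2$. In $\mathbb R^{d+1}$, the first profile is thus within $r$ of $(c,0)$, and the second is at least $(1+2/\tau)r$ from it. They are at least $2r/\tau$ apart and the smaller $b$ is at most $r$, which gives (4).

**The bound $\Lambda_2$.** The proof has five steps.

*Step 1: Hyperbolic coordinates.* On $\mathbb R\times\mathbb R^d\times\mathbb R$, consider the bilinear form
$$[(a,x,c),(a',x',c')]=\tfrac12(ac'+a'c)-\langle x,x'\rangle,$$
which has signature $(1,d+1)$. Let $\mathbb H$ be the set of vectors $p$ with $[p,p]=1$ and positive first coordinate. This is hyperbolic space, with metric given by $\cosh\operatorname{dist}(p_1,p_2)=[p_1,p_2]$. Its points are exactly the vectors
$$p=b^{-1}(1,m,\|m\|^2+b^2),\qquad m\in\mathbb R^d,\ b>0.$$

Lift $x\in S$ to the null vector $\tilde x=(1,x,\|x\|^2)$. Then $(m,b)$ is the profile of a measure on $S'\subset S$ if and only if $p$ is a nonnegative combination of the lifts of $S'$. Also
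$$[\tilde x,p]=\frac{\|x-m\|^2+b^2}{2b}.$$
Put $\Theta=\cosh(\operatorname{dist}(p_1,p_2)/2)$. Then
$$\Theta^2=\frac{1+[p_1,p_2]}2=1+\frac{\|m_1-m_2\|^2+(b_1-b_2)^2}{4b_1b_2}.$$
It therefore suffices to find two deep points with $\Theta\ge1/\tau$.

The tangent space $T_p=\{v:[v,p]=0\}$ is Euclidean of dimension $d+1$ under $\langle v,v'\rangle=-[v,v']$. We can write $\tilde x/[\tilde x,p]=p+h_p(x)$, where $h_p(x)\in T_p$ is a unit vector. Call a probability measure $\omega$ on $S$ *balanced at $p$* if $\sum_x\omega(x)h_p(x)=0$, or equivalently
$$\sum_x\omega(x)\frac{\tilde x}{[\tilde x,p]}=p.\tag{EC.2}$$

*Step 2: An extremal pair.* Set
$$\alpha=1+\frac1j,\qquad E=\alpha(j+9),\qquad\Theta_0=\frac1\tau\sqrt{\frac{d+2}{d+1}},\qquad Z=\sum_{i=1}^2\sum_{x\in S}\omega_i(x)^\alpha\nu(x)^{1-\alpha}.$$
Let $\mathcal K$ be the set of tuples $(\omega_1,p_1,\omega_2,p_2)$ such that $\omega_i$ is balanced at $p_i$, $\Theta\le\Theta_0$, and $Z\le2\Theta^E$.

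On $\mathcal K$, Hölder's inequality gives
$$\omega_i(A)\le Z^{1/\alpha}\nu(A)^{1/(j+1)}\le2\Theta_0^{j+9}\nu(A)^{1/(j+1)}.$$
We have $(j+1)(j+9)=d+10j+10$, and $(j+1)(j+9)/(2j^2)<5$ because $j^2\ge3$. Hence $\Lambda_2\ge\big(4(d+2)^2\Theta_0^{j+9}\big)^{j+1}$, and so
$$\nu(A)<1/\Lambda_2\quad\Longrightarrow\quad\omega_i(A)\le\frac1{2(d+2)^2}.\tag{EC.3}$$
Since $|S|>\Lambda_2$, every atom of $\omega_i$ has mass at most $1/3$.

The set $\mathcal K$ is nonempty. Let $2\delta$ be the least distance between points of $S$. At most one point of $S$ is closer than $\delta$ to $m$, so
$$\prod_{x\in S}[\tilde x,p]\ge\frac{b^2(\delta^2+b^2)^{|S|-1}}{(2b)^{|S|}}.$$
As $|S|\ge3$, this diverges when $b\to0$ or $b\to\infty$. The product also diverges when $\|m\|\to\infty$ with $b$ in a compact subset of $(0,\infty)$. Thus $\sum_x\log[\tilde x,p]$ has a minimizer $p_0$, and stationarity says that $\nu$ is balanced at $p_0$. The tuple $(\nu,p_0,\nu,p_0)$ has $\Theta=1$ and $Z=2$.

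The set $\mathcal K$ is compact. By (EC.2), the weights $2b_i^2\omega_i(x)/(\|x-m_i\|^2+b_i^2)$ form a probability measure with profile $(m_i,b_i)$. So $m_i\in\operatorname{conv}S$ and $b_i\le\operatorname{diam}S$. Summing these weights gives $1\le2/3+2b_i^2/\delta^2$, which bounds $b_i$ from below. All the constraints are closed.

Choose a maximizer of $2\Theta^E-Z$ on $\mathcal K$. Steps 3 and 4 show that it has $\Theta=\Theta_0$.

*Step 3: Tilting a balanced measure.* Let $\omega$ be balanced at $p$, write $h=h_p(x)$, and let $H=\sum_x\omega(x)\,h\otimes h$. This operator on $T_p$ is positive semidefinite with trace one. For small $\xi\in T_p$, define
$$p^\xi=\frac{p+H\xi}{\sqrt{1-\|H\xi\|^2}},\qquad\omega^\xi(x)=\omega(x)\frac{(1+\langle h,\xi\rangle)(1-\langle h,H\xi\rangle)}{1-\|H\xi\|^2}.$$
Since $[p+h,p+H\xi]=1-\langle h,H\xi\rangle$, we have
$$\sum_x\omega^\xi(x)\frac{\tilde x}{[\tilde x,p^\xi]}=\frac{\sum_x\omega(x)(1+\langle h,\xi\rangle)(p+h)}{\sqrt{1-\|H\xi\|^2}}=p^\xi.$$
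Pairing this identity with $p^\xi$ shows that $\omega^\xi$ has mass one. So $\omega^\xi$ is balanced at $p^\xi$.

Let $\Delta$ denote the Laplacian in $\xi$ at $\xi=0$. The factor multiplying $\omega(x)$ has gradient $h-Hh$, of norm at most one. Its Laplacian is $2\|H\|_F^2-2\langle h,Hh\rangle\le2\|H\|_F^2$. Therefore
$$\Delta\big(\omega^\xi(x)^\alpha\big)\le\big(\alpha(\alpha-1)+2\alpha\|H\|_F^2\big)\,\omega(x)^\alpha.\tag{EC.4}$$

*Step 4: Opposite tilts.* Let $\mathsf c$ and $\mathsf s$ be the hyperbolic cosine and sine of $\operatorname{dist}(p_1,p_2)$. Choose a unit vector $e_1\in T_{p_1}$ with $p_2=\mathsf cp_1+\mathsf se_1$, and put $e_2=\mathsf sp_1+\mathsf ce_1$. Identify $T_{p_1}$ isometrically with $T_{p_2}$ by sending $e_1$ to $e_2$ and fixing their common orthogonal complement.

Take small tangent vectors $v_i=a_ie_i+w_i$ with $w_i\perp e_i$. Let $p_i'=(p_i+v_i)/\sqrt{1-\|v_i\|^2}$ and $a=a_2-a_1$. We have $[p_1+v_1,p_2+v_2]=\mathsf c+\mathsf sa-\mathsf ca_1a_2-\langle w_1,w_2\rangle$. Hence, up to third-order terms,
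$$[p_1',p_2']=\mathsf c+\mathsf sa+\frac{\mathsf c}2a^2+\frac{\mathsf c+1}4\|w_1-w_2\|^2+\frac{\mathsf c-1}4\|w_1+w_2\|^2.$$
Now expand the square root defining $\Theta$, using $\mathsf s^2=\mathsf c^2-1$. The quadratic part of $\Theta(p_1',p_2')/\Theta(p_1,p_2)$ is
$$\frac{a^2+\|w_1-w_2\|^2}8+\frac{\mathsf c-1}{8(\mathsf c+1)}\|w_1+w_2\|^2\ \ge\ \frac18\|v_1-v_2\|^2.$$

At the maximizer, tilt $\omega_1$ by $\xi$ and $\omega_2$ by $-\xi$. Then $v_1-v_2=(H_1+H_2)\xi$. With $J=\frac14\|H_1+H_2\|_F^2$, we obtain $\Delta\Theta\ge J\Theta$. Since $E\ge1$, it follows that $\Delta(\Theta^E)\ge EJ\Theta^E$.

The operator $H_1+H_2$ has trace two, so $J\ge1/(d+1)=1/j^2$. Positive semidefiniteness gives $\|H_i\|_F^2\le4J$. By (EC.4),
$$\Delta Z\le(\alpha/j+8\alpha J)Z\le\alpha(j+8)JZ=(E-\alpha)JZ.$$
Since $Z\le2\Theta^E$, we conclude that $\Delta(2\Theta^E-Z)\ge2\alpha J\Theta^E>0$.

Thus there are arbitrarily small $\xi$ that strictly increase $2\Theta^E-Z$. If $\Theta<\Theta_0$, the tilted tuple lies in $\mathcal K$, which contradicts maximality. So $\Theta=\Theta_0$.

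*Step 5: From balance to depth.* Fix $i$. For each $A$ with $\nu(A)<1/\Lambda_2$, let
$$C_A=\operatorname{conv}\{h_{p_i}(x):x\in S\setminus A\}\cap\{v\in T_{p_i}:\|v\|\le1/(2d+3)\}.$$
By (EC.3), a union $U$ of at most $d+2$ such sets $A$ has $\omega_i(U)\le1/(2d+4)$. By balance, the mean of $h_{p_i}$ under $\omega_i$ conditioned on $S\setminus U$ has norm at most $\omega_i(U)/(1-\omega_i(U))\le1/(2d+3)$. Helly's theorem therefore gives a vector $v_i$ that lies in every $C_A$.

The point $p_i'=(p_i+v_i)/\sqrt{1-\|v_i\|^2}$ is a nonnegative combination of the lifts of $S\setminus A$ for every such $A$. Its profile is thus $\Lambda_2$-deep. Moreover,
$$\operatorname{dist}(p_i,p_i')=\operatorname{artanh}\|v_i\|\le\tfrac12\log\tfrac{d+2}{d+1}.$$
By the triangle inequality and the fact that $\log\cosh$ is $1$-Lipschitz,
$$\Theta(p_1',p_2')\ge\Theta_0\sqrt{\tfrac{d+1}{d+2}}=1/\tau.\qquad\square$$

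### EC.2.4 Proof of Proposition 1

Taking $A=\emptyset$ in Definition 1 shows that $m_1,m_2\in\operatorname{conv}S$, so $u\in\mathcal X$.

Let $A=\{x\in S:\Psi_u(x)\ge-\Phi(\tau)\kappa^2/\gamma\}$, and suppose $|A|<|S|/\Lambda$. Choose measures $\mu_i$ on $S\setminus A$ with profiles $(m_i,b_i)$, and let $\mu=(1-\theta)\mu_1+\theta\mu_2$. Then $\mu$ has mean $u$, and
$$\mathbb E_\mu\Psi_u<-\Phi(\tau)\kappa^2/\gamma.\tag{EC.5}$$

Put $r_i^2=\mathbb E_{\mu_i}\|X-u\|^2$ and $W=\|m_1-m_2\|^2+b_2^2-b_1^2$. Since $b_1\le b_2$, conditions (4) and (EC.1) give $W\ge4k^2b_1^2/\beta^2$. Also
$$r_1^2=b_1^2+\theta^2\|m_1-m_2\|^2\le b_1^2+\theta^2W,\qquad r_2^2=b_2^2+(1-\theta)^2\|m_1-m_2\|^2\ge b_1^2+(1-\theta)^2W.$$
With $\bar r_1,\bar r_2$ from Lemma EC.1(b), it follows that
$$r_2^2\bar r_1^2-r_1^2\bar r_2^2\ge(1-2\theta)(W\beta^2-4k^2b_1^2)\ge0.$$

If $r_2=0$, then $r_1=0$ and $\mathbb E_\mu\Psi_u=0$, contrary to (EC.5). Otherwise $r_1/r_2\le\bar r_1/\bar r_2\le1$. The linear term of $\Psi_u$ has mean zero under $\mu$. By Jensen's inequality and the arithmetic–geometric mean inequality,
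$$-\mathbb E_\mu\Psi_u\le\kappa\big((1-\theta)r_1+\theta r_2\big)-\frac\gamma2\big((1-\theta)r_1^2+\theta r_2^2\big)\le\frac{\kappa^2}{2\gamma}\,\psi(r_1/r_2),$$
where $\psi(v)=((1-\theta)v+\theta)^2/((1-\theta)v^2+\theta)$.

The derivative of $\psi$ has the sign of $1-v$. By Lemma EC.1(b), $\psi(r_1/r_2)\le\psi(\bar r_1/\bar r_2)=2\Phi(\tau)$. This contradicts (EC.5). $\square$

### EC.2.5 Proof of Proposition 2

Let $\rho_r=\|x^r-x^*\|$, let $\bar\rho$ be the average of these $n$ distances, and let $a=D/(M\sqrt n)$. Projection is nonexpansive, so
$$\rho_{r+1}^2\le\rho_r^2-2a\langle\hat G(x^r),x^r-x^*\rangle+a^2M^2.$$
Summing gives $\frac1n\sum_r\langle\hat G(x^r),x^r-x^*\rangle\le MD/\sqrt n$.

Apply Lemma 2 with $x=x^*$ and $u=x^r$, average over $r$, and use Jensen's inequality:
$$0\le g(\hat x)-g^*\le e_n+\kappa\bar\rho-\tfrac\gamma2\bar\rho^2.$$
Maximizing over $\bar\rho$ proves the first claim. Solving for $\bar\rho$ and using $\|\bar x-x^*\|\le\bar\rho$ proves the second. $\square$

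### EC.2.6 Proof of Theorem 2

By volume comparison, the initial set $S_0$ has at most $(1+2D(M+\kappa)/\eta)^d$ points. By Proposition 1, if an $n$th evaluation occurs, then $1\le e^{-(n-1)/\Lambda}|S_0|$. This proves the count. The estimate of $\log\Lambda$ follows from the formula for $\Lambda_2$.

By maximality, $S_0$ contains a point $x^\circ$ with $g(x^\circ)\le g^*+\eta$. Let $u$ be the evaluated point at which $x^\circ$ is deleted. By Lemma 2,
$$g(\hat x)\le\hat g(u)+\zeta\le g(x^\circ)-\Psi_u(x^\circ)+2\zeta\le g^*+\eta+\Phi(\tau)\kappa^2/\gamma+2\zeta.\qquad\square$$

### EC.2.7 Tools for the Lower Bounds

*Scaling.* It suffices to take $\gamma=L=\varepsilon=1$. The general case follows by multiplying decisions by $\kappa/\gamma$, parameters by $\varepsilon\kappa/\gamma$, and losses by $\kappa^2/\gamma$.

*Caps.* Let $c$ be uniform on a sphere centered at $0$. For every fixed $u$,
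$$\mathbb P\big(|\langle u,c\rangle|>\sqrt{1-\tau^2}\,\|u\|\|c\|\big)\le\tau^{d-1}.\tag{EC.6}$$
Indeed, for $u\neq0$ the sine of the angle between $u$ and $c$ has density proportional to $v^{d-2}(1-v^2)^{-1/2}$ on $[0,1]$. Substituting $v=\tau v'$ in the integral over $[0,\tau]$ gives the bound.

*Hiding.* Consider instances indexed by a random $c$. Suppose that outside a set $V_c$, instance $c$ answers according to a reference rule that does not depend on $c$. Suppose also that $\mathbb P(u\in V_c)\le p$ for every fixed $u$.

Run the method against the reference rule. Its $n$ queries and its output are independent of $c$, so they all avoid $V_c$ with probability at least $1-(n+1)p$. On that event, the run on instance $c$ with the same random seed is identical. By averaging, the same probability bound holds for some fixed $c$.

### EC.2.8 Proof of Theorem 3

*Reference answers.* Take $s,k,\beta$ from Section EC.1, and let $\mathcal X$ be the ball of radius $s$ about $0$. For $w\in\mathcal X$ and $a=\|w\|$, define
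$$\rho_\pm=\sqrt{(k\pm a)^2+\beta^2},\qquad R=R_w=\tfrac12(\rho_++\rho_-),$$
$$G_0(w)=(1-1/R)\,w,\qquad q_w(x)=\langle G_0(w),x-w\rangle+\tfrac12\|x-w\|^2.$$
The triangle inequality gives $R\ge s$, strictly if $a>0$. Also $R\le\sqrt{a^2+s^2}\le\sqrt2s$. At $u$, the reference rule returns the value $0$, the vector $G_0(u)$, and the germ of the zero function.

We first show that, for some $\sigma<1$,
$$q_w(x)\le\sigma\|x-w\|\qquad(x,w\in\mathcal X).\tag{EC.7}$$
Since $q_w(x)=\langle(\frac12-\frac1R)w+\frac x2,x-w\rangle$, it suffices to bound $|\frac12-\frac1R|a+\frac s2$. There are three cases.

- If $a=0$, it equals $s/2<1$.
- If $a>0$ and $R\le2$, it is at most $s/R<1$.
- If $R>2$, it is at most $s-s/R\le\frac32-\frac1{\sqrt2}<1$.

Continuity on $[0,s]$ gives a uniform $\sigma<1$.

*Room for a hidden optimum.* Let $\|c\|=s$ and $V_c=\{w:|\langle w,c\rangle|>k\|w\|\}$. We claim that
$$q_w(c)-\|c-w\|\le-\Phi(\tau)\qquad(w\in\mathcal X\setminus V_c).\tag{EC.8}$$
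For such $w$, the distance $\rho=\|c-w\|$ lies in $[\rho_-,\rho_+]$. Put $B=(\rho_+-\rho_-)/2$. Then $R^2+B^2=a^2+s^2$ and $RB=ak$. Eliminating $B$ gives
$$(R^2-a^2)(R^2-k^2)=R^2\beta^2.$$
Using $2\langle w,c-w\rangle=s^2-a^2-\rho^2$ and $|\rho-R|\le B$, we obtain
$$\begin{aligned}
q_w(c)-\rho&=\Big(1-\frac1R\Big)\frac{s^2-a^2}2+\frac{(\rho-R)^2-R^2}{2R}\\
&\le\frac{s^2-a^2}2-\frac{R^2-a^2}R\\
&=-\frac{R^2-s^2}2-(R^2-a^2)\frac{2-R}{2R}=-T(R).
\end{aligned}$$
Lemma EC.1(c) now gives (EC.8).

*The instances.* Fix $t<t'<\Phi(\tau)$, and let
$$W_c=\{w\in\mathcal X:q_w(c)-\|c-w\|\le-t'\}.$$
This set is compact. By (EC.8) and continuity, it contains a neighborhood in $\mathcal X$ of every point outside $V_c$. Let $\Omega=\mathcal X$, let $P_u$ be the point mass at $u$, and define for $x\in\mathbb R^d$
$$l_c(x,y)=\max_{w\in W_c}\{q_w(x)-\|y-w\|\}.$$

Each function $q_w(x)-\frac12\|x\|^2$ is affine with slope $-w/R_w$, of norm at most one. Hence $l_c=\frac12\|x\|^2+\phi_c(x,y)$, where $\phi_c$ is convex in $x$ and $1$-Lipschitz in each argument. Assumptions 1 and 2 hold with $M=s+1<3$. By the definition of $W_c$, we have $l_c(c,c)\le-t'$.

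Let $C_0$ be a Lipschitz constant of $w\mapsto w/R_w$. For $u,w\in W_c$, (EC.7) gives
$$q_w(x)-q_u(x)=q_w(u)+\langle u/R_u-w/R_w,x-u\rangle\le(\sigma+C_0\|x-u\|)\|u-w\|.$$
Thus $l_c(x,u)=q_u(x)$ whenever $u\in W_c$ and $\|x-u\|\le\delta_0:=(1-\sigma)/C_0$.

Finally, convolve $\phi_c$ in $x$ with a smooth even probability density supported in a ball of radius $\delta<\min\{\delta_0/2,t'-t\}$. This preserves both assumptions and makes $\nabla_xl_c$ Lipschitz in both arguments. It changes values by at most $\delta$. It leaves $l_c(\cdot,u)$ unchanged near $u$ for each $u\in W_c$, because $\phi_c(\cdot,u)$ is affine there.

The resulting instance has $g=0$ and $G=G_0$ on $W_c$, while $g^*<-t$. It gives the reference answers outside $V_c$, and every output outside $V_c$ has gap greater than $t$. Draw $c$ uniformly from the sphere of radius $s$. Since $k=s\sqrt{1-\tau^2}$, (EC.6) and the hiding argument complete the proof. $\square$

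### EC.2.9 Proof of Proposition 3

Let $\mathcal X$ be the unit ball. Under $P_u$, let $y=\psi_c(u)+\xi$, where $\xi$ is centered noise with a fixed compactly supported density and
$$\psi_c(u)=\min\big\{-\tfrac12\|u\|^2,\ -\tfrac12\|c\|^2-t+\|u-c\|\big\}.$$
This function is $1$-Lipschitz, and $g(c)=-t$. Outside
$$V_c=\{u:\|u-c\|+\tfrac12(\|u\|^2-\|c\|^2)<t\},$$
we have $g(u)=0$, and the law $P_u$ does not depend on $c$. We use two priors for $c$.

First, put $\tau=2t$ and draw $c$ uniformly from the sphere of radius $r=\sqrt{(1+\tau)/2}$. If $\|u\|=a$ and $\langle u,c\rangle\le ar\sqrt{1-\tau^2}$, the expression defining $V_c$ is at least
$$\sqrt{a^2+r^2-2ar\sqrt{1-\tau^2}}+\tfrac12(a^2-r^2).$$
This convex function of $a$ is stationary at $a=\sqrt{(1-\tau)/2}$, where it equals $\tau-\tau/2=t$. By (EC.6), $\mathbb P(u\in V_c)\le(2t)^{d-1}$.

Second, draw $c$ uniformly from the ball of radius $1/2$. Then $\frac12(\|u\|^2-\|c\|^2)\ge\langle c,u-c\rangle\ge-\frac12\|u-c\|$. So $u\in V_c$ forces $\|u-c\|<2t$, which has probability at most $(4t)^d$.

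Apply the hiding argument with the better of the two priors. After scaling, $\nabla_xl=\gamma x$, so the contraction condition holds when $\varepsilon<1$. $\square$

### EC.2.10 Proof of Proposition 4

Choose $\max\{1,\rho\}<r<2$. Let $\mathcal X$ be the ball of radius $r$, and draw $c$ uniformly from its boundary. Take $l(x,y)=\frac12\|x\|^2-\langle x,y\rangle/r$ and, under $P_u$,
$$y=\frac r2u+\Big(1-\frac r2\Big)\max\{\delta-\|u-c\|,0\}\frac cr+\xi,$$
where $\xi\in\mathbb R^d$ is centered noise with a compactly supported density. Both assumptions hold with $\gamma=L=\varepsilon=1$. After scaling, $\nabla_xl$ is $\gamma$-Lipschitz in $x$ and $\gamma/(r\varepsilon)$-Lipschitz in $y$. For $\varepsilon<1$, the contraction condition holds with either constant.

The objective vanishes outside $V_c=\{u:\|u-c\|<\delta\}$ and is negative at $c$. So every minimizer is within $\delta$ of $c$. Outside $V_c$, the law $P_u$ does not depend on $c$, and $\sup_u\mathbb P(u\in V_c)\to0$ as $\delta\to0$.

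The reference output $\hat x_0$ is independent of $c$. Since $\|\hat x_0-c\|+\|\hat x_0+c\|\ge2r$, symmetry gives $\mathbb E\|\hat x_0-c\|\ge r$. By the hiding argument, the expected distance from the actual output to the minimizers, averaged over $c$, is at least $r-o(1)$ as $\delta\to0$. This exceeds $\rho$ for small $\delta$. $\square$

### EC.2.11 Proof of Theorem 4

We have $D\le2K\kappa/\gamma$, so $MD\le2K^2\kappa^2/\gamma$. The claim for $t>1/2$ follows from Proposition 2 with $\zeta=0$.

Now let $t<1/2$ and $\tau=\Phi^{-1}(t)$. Apply Theorem 3 with any $\tau'\in(\tau,1)$ and let $\tau'\downarrow\tau$. This gives
$$n_d(t)\ge\tfrac12\tau^{-(d-1)}-1.$$
For the upper bound, apply Theorem 2 with $\tau'=\tau(1-1/d)$ and $\eta=(t-\Phi(\tau'))\kappa^2/\gamma$. Since $\Phi'(\tau)>0$, the ratio $\gamma\eta/\kappa^2$ is of order $1/d$. Hence $\log n_d(t)\le d\log(1/\tau)+O(\sqrt d\log d)$.

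For the bounds valid in every dimension, the lower one follows from Proposition 3 applied with $t'\downarrow t$. The upper one follows from Theorem 2 with $\Lambda\le\Lambda_1$, $\tau=0.7t$ and $\eta=0.09t\kappa^2/\gamma$, because $\Phi(0.7t)\le0.91t$ by Lemma EC.1(a). $\square$
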